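# Private Federated Learning on Heterogeneous Data Needs Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), each round involves only a fraction $l$ of the users. We ask whether this costs accuracy under record-level Differential Privacy (DP), and show that the answer depends on what is remembered between rounds. First, we prove that the noisy control variates of DP-SCAFFOLD amplify privacy. Under secure aggregation, its one-step version reaches the error of a trusted curator after about $l^{-2}$ rounds, for any heterogeneity, even if the adversary knows who participated. Second, we determine up to subpolynomial factors the optimal privacy cost of *all* protocols that keep no secret state, when the dimension is at least the number of rounds. This lower bound holds even if the participants are hidden from the adversary. It shows that heterogeneity cancels amplification by user sampling: with $R$ records per user, the error is $l^{-1/2}$ times the curator's until each user has participated about $\epsilon^2R^2$ times. Control variates thus provide a privacy-utility trade-off that no stateless algorithm can attain.

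## 1 INTRODUCTION

Consider $M$ users holding $R$ records each. A trusted curator can minimize a convex loss in dimension $d$ under $(\epsilon,\delta)$-DP with error of order $\sqrt d/(\epsilon MR)$, and this *central rate* is optimal (Bassily et al., 2014). An FL system meets only a random cohort of $m=lM$ users in each of its $T$ rounds. If every cohort protects its own sum, the error grows by a factor $l^{-1/2}$.

Noble, Bellet and Dieuleveut (2022) studied this setting on heterogeneous data. They introduced DP-SCAFFOLD, whose users store control variates, and compared it with the stateless baseline DP-FedAvg. In their analysis the two algorithms are equally private, and both recover the central rate because the cohorts are secret. Control variates only improve the optimization error.

That analysis applies amplification by user sampling to a round that protects a single record. The amplification lemma, however, needs the round to protect an entire user, and heterogeneous users can be recognized in the aggregate. Two questions therefore remain. *Does DP-SCAFFOLD reach the central rate? Could a stateless algorithm do as well?*

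We answer yes to the first question, for one full-batch step per round, and no to the second. Let $\mathcal C$ bound the gradient of a record and $G$ the gradient of a user. Let $\nu$ be the smoothness and $D_0$ the diameter of the domain. Up to subpolynomial factors, the privacy error divided by the central rate is as follows.

| Protocol | Cohorts | Ratio to the central rate |
|---|---|---|
| Best stateless protocol, $d\ge T$ (Theorem 4.3, Proposition 4.4) | secret | $1+\min\Big\{\dfrac1{\sqrt l},\ \dfrac{\epsilon RG/\mathcal C}{l\sqrt T}\Big\}$ |
| DP-SCAFFOLD (Theorems 4.1 and 4.2) | public | at most $1+\dfrac{1+\nu D_0/\mathcal C}{l\sqrt T}$ |

Section 2 discusses earlier work, and Section 3 gives the model and the algorithm. Section 4 states the results and sketches their proofs. Section 5 lists what remains open. Complete proofs are in the appendix.

## 2 RELATED WORK

**Secure aggregation & correlated noise.** Secure aggregation lets a cohort pool its noise (Bonawitz et al., 2017; Kairouz et al., 2021). Ball et al. (2024) and Bienstock et al. (2025) correlate noise across cohorts by passing on cryptographic shares. Users who are sure to return can also split their input into additive shares, in the spirit of Ishai et al. (2006). So purpose-built stateful protocols can be accurate. We show that an existing optimizer already is, without masks or coordination between cohorts.

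Two works are close to this positive result. Reshef and Levy (2025) let each user add fresh noise and subtract its previous noise, and they query slowly moving averages. They do not use secure aggregation, and their privacy error is $\sqrt M$ times the central one. Koskela and Kulkarni (2025) give conditions under which noisy gossip on a fixed graph has central privacy guarantees. Here gossip occurs only in the proof.

**Sampling & lower bounds.** Bun et al. (2022) show that cluster sampling can fail to amplify privacy, but this does not limit the accuracy of all algorithms. Accuracy lower bounds are known for:

- individually private users (Lowy and Razaviyayn, 2023);
- shuffled messages (Balle et al., 2019; Asi et al., 2024);
- concurrent shufflers on a stream (Tenenbaum et al., 2023);
- optimizers whose gradient oracle is itself private (Menart and Nikolov, 2025).

Bounding mutual information is a familiar route to DP lower bounds (Bun and Steinke, 2016). Our subadditivity step is a form of the submodularity of the entropy of independent sums (Madiman, 2008).

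**Summary.** We know of no earlier proof that control variates amplify privacy. Nor do we know of a lower bound for adaptive protocols with secret, overlapping cohorts in which only the whole transcript must be private.

## 3 MODEL AND ALGORITHM

### 3.1 Federated Learning Framework

User $i\in[M]$ holds a dataset $D_i$ of $R$ records. We minimize
$$F(x)=\frac1M\sum_{i=1}^MF_i(x),\qquad F_i(x)=\frac1R\sum_{z\in D_i}f(x,z),$$
over a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $D_0$. The minimum is $F^*=F(x^*)$. The cohorts $C^t$ are independent uniform subsets of $[M]$ of size $m=lM$.

**Assumption 1.** For every $z$, the map $\nabla f(\cdot,z)$ is $\nu$-Lipschitz and has norm at most $\mathcal C$ on $\mathcal W$.

### 3.2 Privacy Model

Two joint datasets $D,D'$ are neighbors if they differ in one record. A view $V$ is $(\epsilon,\delta)$-DP if $\mathbb P_D(V\in\mathcal O)\le e^\epsilon\,\mathbb P_{D'}(V\in\mathcal O)+\delta$ for all neighbors and all events $\mathcal O$.

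For DP-SCAFFOLD, the view contains every cohort and the sum of its messages. This is what an honest-but-curious server sees behind ideal secure aggregation, with no colluding users.

For the lower bound, we weaken the adversary and give each cohort more power.

**Definition 3.1 (Stateless protocol).** A stateless protocol starts from public coins $Y^0$. At round $t$, it publishes
$$Y^t\sim W_t\big(\cdot\mid Y^{<t},\,C^t,\,(D_i)_{i\in C^t}\big),$$
where $W_t$ is an arbitrary Markov kernel. Its output $\hat x\in\mathcal W$ is a function of $Y=(Y^0,\dots,Y^T)$. It is private if $Y$ is $(\epsilon,\delta)$-DP. The adversary is not given the cohorts.

A cohort may thus pool its raw data and publish a message of any length, and no single round has to be private. The definition covers DP-FedAvg with any local steps, server momentum, and control variates computed from the transcript. It excludes secrets carried between rounds, whether by the users or by the server.

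### 3.3 Description of the Algorithm

The users run DP-SCAFFOLD (Karimireddy et al., 2020; Noble et al., 2022) with one full-batch local step. The server applies the accelerated method of Lan (2012) to the resulting direction. There are $T=2T_0$ rounds, and the first half is a warm start.

**Algorithm 1.** Set $c=0$, all $c_i=0$, and $\bar x^0=w^0\in\mathcal W$. For $t=1-T_0,\dots,T_0$:

1. The server sends $x^t=w^0$ if $t\le0$, and $x^t=\frac{t-1}{t+1}\bar x^{t-1}+\frac2{t+1}w^{t-1}$ otherwise.
2. Each $i\in C^t$ computes $g_i=\nabla F_i(x^t)+\xi_i^t$ with $\xi_i^t\sim\mathcal N(0,\sigma^2I)$. It submits $g_i-c_i$ and sets $c_i\leftarrow g_i$.
3. The server receives the sum $Y^t$. It sets $v^t=Y^t/m+c$, and then $c\leftarrow c+Y^t/M$.
4. If $t\ge1$, it sets $w^t=\mathrm{Proj}_{\mathcal W}(w^{t-1}-\eta tv^t)$ and $\bar x^t=\frac{t-1}{t+1}\bar x^{t-1}+\frac2{t+1}w^t$.

The output is $\bar x^{T_0}$.

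**Intuition for amplification.** Each noise vector enters one cohort's sum and is later subtracted from another's. These cancellations link all the cohorts. The adversary can track $\sum_ic_i$, but that sum is protected by the noise of all $M$ users. A single cohort only has to protect the *change* in a gradient between two visits.

## 4 THEORETICAL ANALYSIS

### 4.1 Privacy

Our guarantee holds for steps 2 and 3 under any server rule that moves slowly. It does not use convexity.

**Assumption 2.** Each $x^t$ is determined by the earlier view, and $\sum_j\|x^{t_{j+1}}-x^{t_j}\|^2\le\Lambda^2$ for every increasing sequence of rounds $(t_j)$.

Algorithm 1 satisfies this with $\Lambda^2=16D_0^2\log T$ (Lemma B.1). Any other rule can enforce it by freezing $x^t$. For linear losses it is not needed.

**Theorem 4.1 (Amplification by control variates).** Let $m\ge2$, $\delta\le1/2$ and $L_\delta=\log(2/\delta)$. Under Assumptions 1 and 2, the view $(C^t,Y^t)_t$ is $(\mu^2/2+\mu\sqrt{2L_\delta},\ \delta)$-DP, where
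$$\mu=\frac{2}{R\sigma}\left(\mathcal C\sqrt{\frac{lT}{M}}+18L_\delta\sqrt{\frac{\mathcal C^2+\nu^2\Lambda^2}{m}}\right).$$

The first term is exactly the Gaussian privacy parameter of a curator who releases $\nabla F(x^t)+\mathcal N(0,\sigma^2I/m)$ in every round. Accounting cohort by cohort would give $\sqrt{lT/m}$ in place of $\sqrt{lT/M}$.

**Sketch of proof.** We change one record and shift the noise so that every cohort sum stays the same. The shifts held by the users must add up to the change in the affected gradient. Each cohort shares its members' shifts equally, so the shifts evolve by random gossip and soon spread over all $M$ users. An energy argument bounds the cost of this transient (Appendix A).

### 4.2 Utility

**Theorem 4.2 (Utility of DP-SCAFFOLD).** Let $F$ be convex, $m\ge2$, $\epsilon\le1$ and $\delta\le1/2$. Under Assumption 1, there are $\sigma$ and $\eta$ for which Algorithm 1 is $(\epsilon,\delta)$-DP and $\mathbb EF(\bar x^{T_0})-F^*$ is
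$$O\Bigg(\underbrace{\frac{D_0\mathcal C\sqrt{dL_\delta}}{\epsilon MR}\Big(1+\frac{L_\delta(1+\nu D_0\sqrt{\log T}/\mathcal C)}{l\sqrt T}\Big)}_{\text{privacy}}+\underbrace{\frac{\nu D_0^2}{T^2}+\frac{\nu D_0^2}{l\sqrt m\,T^{3/2}}+D_0\mathcal Ce^{-lT/4}}_{\text{optimization}}\Bigg).$$

### 4.3 Limits of Stateless Protocols

We measure heterogeneity by a bound $G\in[\mathcal C/R,\mathcal C]$ on all $\|\nabla F_i\|$. This implies the gradient dissimilarity assumption of Noble et al. (2022) with the same $G$. The choice $G=\mathcal C$ imposes no restriction. Privacy is still required on all datasets. Define
$$\mathcal R=D_0\min\left\{G,\ \frac{\mathcal C\sqrt d}{\epsilon MR}+\min\Big\{\frac{\mathcal C\sqrt d}{\epsilon MR\sqrt l},\ \frac{G\sqrt d}{m\sqrt T}\Big\}\right\}.$$

**Theorem 4.3 (Lower bound with secret cohorts).** Let $l\le\frac12$, $T\ge1/l$, $d\ge\max(T,240)$, $\epsilon\le1$ and $\delta\le\epsilon^2/d$. There is a linear loss on a ball, satisfying Assumption 1, with the following property. Every private stateless protocol has, on some dataset with all $\|\nabla F_i\|\le G$,
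$$\mathbb EF(\hat x)-F^*\ \ge\ \mathcal R/\Xi,\qquad \Xi=L^{c}\exp\Big(c\sqrt{\log(1/l)\log L}\Big).$$
Here $L=\log(dMRT)$ and $c$ is an absolute constant.

For each fixed $a>0$, the factor $\Xi$ is at most $l^{-a}$ times a power of $L$. The bound is matched by DP-FedSGD, which is DP-FedAvg with one local step.

**Proposition 4.4 (Matching upper bound).** Let $F$ be convex, $T\ge1/l$ and $\epsilon\le1$. Under Assumption 1, a private stateless protocol has error $\tilde O(\mathcal R)+O(D_0G/\sqrt{mT}+\nu D_0^2/T^2)$ whenever all $\|\nabla F_i\|\le G$. The last two terms are present without privacy.

**Sketch of proof and originality.** We build correlated data about which the transcript carries far less than $d$ nats, so that the mean gradient cannot be found. Within a block of at most $1/l$ users, each cohort has few members. Revealing them costs only about $lT$ nats per user. It also destroys differential privacy, since a hidden user may safely have sent a hash of its whole dataset. We are left with bounds on mutual information alone.

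The main step, Lemma C.4, shows that the information about a shift common to many users is nearly the sum of the informations about their separate shifts. A trusted curator could gain a factor equal to the number of users. We merge groups of users in random pairs. Only rounds that meet both groups of a pair can produce a gain, and these rounds carry a small share of the information.

**Take-away messages.**

1. Hiding the cohorts gives stateless protocols essentially no amplification while $lT\le(\epsilon RG/\mathcal C)^2$.
2. In high dimension, they need about $(\epsilon RG/\mathcal C)^2\,l^{-2}$ rounds to reach the central rate. On the same linear losses, DP-SCAFFOLD needs $\tilde O(l^{-2})$.

**On the calibration of Noble et al. (2022).** For one full-batch step, their noise level is $\sigma=\tilde\Theta(\mathcal C\sqrt{lT/M}/(\epsilon R))$. Theorem 4.1 justifies it for DP-SCAFFOLD once $T\ge\tilde\Omega(l^{-2}(1+\nu^2\Lambda^2/\mathcal C^2))$, and against a stronger adversary.

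For DP-FedAvg, their calibration cannot protect the sequence of global models in general. Take $G=\mathcal C$, $d=T$ and $\epsilon R\approx\sqrt{lT}$, with $M\ll lT$ both polynomial in $1/l$. Averaging its noisy gradients solves our linear problem with error $\tilde O(D_0\mathcal C\sqrt l/m)$. Theorem 4.3 requires error of order $D_0\mathcal C/(m\Xi)$, a contradiction as $l\to0$.

## 5 CONCLUSION

On heterogeneous data, secret sampling is not a substitute for memory, and the control variates of DP-SCAFFOLD supply that memory. Our privacy theorem covers one full-batch local step with a slowly moving server. Extending it to several local steps, record subsampling and colluding users is open. So is removing the factor $\Xi$ from the lower bound, and finding the stateless rate when $d<T$.

## ORGANIZATION OF THE APPENDIX

Appendix A proves Theorem 4.1. Appendix B proves Theorem 4.2 and Proposition 4.4. Appendix C proves Theorem 4.3. Auxiliary notation is local to each appendix.

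## A DETAILS ON PRIVACY ANALYSIS

In this appendix the rounds are numbered $1,\dots,T$.

### A.1 A Gossip Estimate

**Lemma A.1.** Let $(\mathcal F_t)$ be a filtration such that $C^t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $u_t\in\mathbb R^d$ be adapted, with $\sum_t\|u_t\|^2\le U$ surely, and put $a_t=\sum_{s\le t}u_s$. Starting from $h^0=0$, set
$$h_i^t=\frac1m\Big(u_t+\sum_{j\in C^t}h_j^{t-1}\Big)\ \text{ for }i\in C^t,\qquad h_i^t=h_i^{t-1}\ \text{ otherwise}.$$
If $m\ge2$ and $\lambda\ge1$, then with probability at least $1-e^{-\lambda}$,
$$\Big(\sum_t\sum_{i\in C^t}\|h_i^t\|^2\Big)^{1/2}\le\frac{\sqrt m}M\Big(\sum_t\|a_t\|^2\Big)^{1/2}+18\lambda\sqrt{U/m}.$$

*Proof.* Since $\sum_ih_i^t=a_t$, the vectors $z_i^t=h_i^t-a_t/M$ sum to zero. Let $p_t$ be the mean of $z_i^{t-1}$ over $C^t$, and define
$$\mathcal E_t=\sum_i\|z_i^t\|^2,\qquad A_t=\sum_{i\in C^t}\|z_i^{t-1}-p_t\|^2,\qquad B_t=m\|p_t\|^2.$$
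Expanding the update gives
$$\mathcal E_t=\mathcal E_{t-1}-A_t+2\langle p_t,u_t\rangle+\big(\tfrac1m-\tfrac1M\big)\|u_t\|^2.$$
Put $W=U/m$ and $b_t=\sum_{s\le t}B_s$. By Cauchy–Schwarz,
$$\mathcal E_t+\sum_{s\le t}A_s\le2\sqrt{b_tW}+W.\tag{1}$$

Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Uniform sampling gives $\mathbb E_t[A_t+B_t]=m\mathcal E_{t-1}/M$ and $\mathbb E_tB_t\le\mathcal E_{t-1}/M$. As $m\ge2$, we get $\mathbb E_tB_t\le\mathbb E_tA_t$.

Let $\mathcal E^*=35\lambda W$. Let $\tau$ be the first time that $\mathcal E_t>\mathcal E^*$, or $T$ if there is none. For $t\le\tau$ we have $A_t+B_t\le\mathcal E^*$. So $Z_t=(B_t-2A_t)/(6\mathcal E^*)$ satisfies $|Z_t|\le1/3$ and
$$\mathbb E_tZ_t^2\le\frac{\mathbb E_tA_t}{6\mathcal E^*}\le-\mathbb E_tZ_t.$$
Using $e^z\le1+z+z^2$, we obtain $\mathbb E_te^{Z_t}\le1$. By Markov's inequality, $\sum_{t\le\tau}Z_t\le\lambda$ with probability at least $1-e^{-\lambda}$.

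On this event, (1) gives $b_\tau\le4\sqrt{b_\tau W}+2W+210\lambda^2W$, and hence $\sqrt{b_\tau}\le17\lambda\sqrt W$. Then (1) gives $\mathcal E_\tau\le\mathcal E^*$, so $\tau=T$. For $i\in C^t$ we have $h_i^t=a_t/M+p_t+(\frac1m-\frac1M)u_t$, and the triangle inequality concludes. ∎

### A.2 Proof of Theorem 4.1

**Step 1: coupling.** Let $D$ and $D'$ differ at user $j$, and put $\Delta=\nabla F_j'-\nabla F_j$. This map is bounded by $2\mathcal C/R$ and is $(2\nu/R)$-Lipschitz.

Run the algorithm on $D$ with noise $\xi$. Let $a_t=\Delta(x^s)$, where $s\le t$ is the latest round containing $j$, and let $a_t=0$ if there is none. By Assumption 2, the increments $u_t=a_t-a_{t-1}$ satisfy
$$\sum_t\|u_t\|^2\le4(\mathcal C^2+\nu^2\Lambda^2)/R^2.$$

Define $h$ as in Lemma A.1, and run the algorithm on $D'$ with the same cohorts and noise $\xi_i^t-h_i^t$. Suppose the two views agree before round $t$. Then both runs query the same points up to round $t$, and after that round
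$$c_i'-c_i=\mathbb 1_{i=j}\,a_t-h_i^t\qquad\text{for all }i.$$
These differences sum to zero. Since $Y^t$ is the increment of $\sum_ic_i$, the views also agree at round $t$. By induction they coincide.

**Step 2: cost of the shift.** Apply Lemma A.1 with $\lambda=L_\delta$. Except with probability $\delta/2$,
$$\sum_t\sum_{i\in C^t}\|h_i^t\|^2\le\mu^2\sigma^2.$$
Let $\hat h^t=h^t$ if the partial sum through round $t$ respects this bound, and $\hat h^t=0$ otherwise.

**Step 3: change of measure.** Condition on all the cohorts. Then $\hat h^t$ is a function of $\xi^{<t}$, so $\xi\mapsto\xi'=\xi-\hat h$ is a volume-preserving bijection. With $\varphi$ the density of the noise, put
$$\mathcal L=\log\frac{\varphi(\xi)}{\varphi(\xi')}=\frac1{\sigma^2}\sum_t\sum_{i\in C^t}\Big(\tfrac12\|\hat h_i^t\|^2-\langle\hat h_i^t,\xi_i^t\rangle\Big).$$
The quadratic part is at most $\mu^2/2$. The linear part is a martingale with conditionally Gaussian increments and total conditional variance at most $\mu^2$. Hence $\mathbb P(\mathcal L>\epsilon)\le\delta/2$ for $\epsilon=\mu^2/2+\mu\sqrt{2L_\delta}$.

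For every set $\mathcal A$, a change of variables gives $\mathbb P(\xi'\in\mathcal A,\ \mathcal L\le\epsilon)\le e^\epsilon\,\mathbb P(\xi\in\mathcal A)$. Take for $\mathcal A$ the noise values for which the view on $D'$ lies in $\mathcal O$. Averaging over the cohorts and adding the two failure probabilities proves the theorem. ∎

## B PROOF OF UTILITY

### B.1 Preliminaries

Put $A_t=t(t+1)/2$.

**Lemma B.1.** For $t\ge1$ and $s<t$, we have $\|x^t-x^s\|\le4D_0(t-s)/t$. Assumption 2 holds with $\Lambda^2=16D_0^2\log T$.

*Proof.* The case $s\le0$ is trivial. For $s\ge1$, the points $x^s$ and $x^t$ are convex combinations of the $w^k$. Both give weight at least $k/A_t$ to each $w^k$ with $k<s$. Their distance is therefore at most $D_0(1-A_{s-1}/A_t)\le4D_0(t-s)/t$.

For the second claim, sum the inequality $(1-s/t)^2\le\log(t/s)$, noting that the warm-start points all equal $x^1$. ∎

The next lemma is the standard estimate for the method of Lan (2012).

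**Lemma B.2.** Suppose that $\zeta^t=v^t-\nabla F(x^t)$ is conditionally centered and that $\sum_{t=1}^{T_0}t^2\,\mathbb E\|\zeta^t\|^2\le V$. For $\eta=\min\{1/(4\nu),D_0/\sqrt{2V}\}$,
$$\mathbb EF(\bar x^{T_0})-F^*\le\frac2{T_0^2}\big(2\nu D_0^2+D_0\sqrt{2V}\big).$$

*Proof.* We have $\bar x^t-x^t=(t/A_t)(w^t-w^{t-1})$. Smoothness and convexity give
$$A_tF(\bar x^t)\le A_{t-1}F(\bar x^{t-1})+tF^*+t\langle\nabla F(x^t),w^t-x^*\rangle+\nu\|w^t-w^{t-1}\|^2.$$
The projection step and Young's inequality give, respectively,
$$2\eta t\langle v^t,w^t-x^*\rangle\le\|w^{t-1}-x^*\|^2-\|w^t-x^*\|^2-\|w^t-w^{t-1}\|^2,$$
$$-t\,\mathbb E\langle\zeta^t,w^t-x^*\rangle\le\eta t^2\,\mathbb E\|\zeta^t\|^2+\tfrac1{4\eta}\mathbb E\|w^t-w^{t-1}\|^2.$$
Summing over $t$ yields $A_{T_0}(\mathbb EF(\bar x^{T_0})-F^*)\le D_0^2/(2\eta)+\eta V$. ∎

### B.2 Proof of Theorem 4.2

Choose $\sigma$ so that $\mu=\epsilon/(2\sqrt{L_\delta})$ in Theorem 4.1, with $\Lambda$ from Lemma B.1. This ensures privacy.

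Let $q_i=\nabla F_i(x^t)-c_i$ at the start of round $t\ge1$. Since $c$ is the mean of the $c_i$,
$$\zeta^t=\frac1m\sum_{i\in C^t}(\xi_i^t+q_i)-\frac1M\sum_iq_i.$$
This vector is conditionally centered, and $\mathbb E\|\zeta^t\|^2\le(d\sigma^2+\max_i\mathbb E\|q_i\|^2)/m$.

User $i$ last participated $k$ rounds earlier with probability $l(1-l)^{k-1}$, and $\sum_kk^2l(1-l)^{k-1}\le2/l^2$. It has never participated with probability at most $e^{-lT_0}$. Lemma B.1 then gives
$$\mathbb E\|q_i\|^2\le2d\sigma^2+\frac{64\nu^2D_0^2}{l^2t^2}+\mathcal C^2e^{-lT_0}.$$
Apply Lemma B.2 with $mV=T_0^3(3d\sigma^2+\mathcal C^2e^{-lT_0})+64\nu^2D_0^2T_0/l^2$, and substitute $\sigma$. ∎

### B.3 Proof of Proposition 4.4

Any output has error at most $D_0G$. For the other terms, each user projects its gradient onto the ball of radius $G$, and the cohort releases the sum plus $\mathcal N(0,\varsigma^2I)$. Lemma B.2 with $v^t=Y^t/m$ gives error
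$$O\Big(\frac{D_0\varsigma\sqrt d}{m\sqrt T}+\frac{D_0G}{\sqrt{mT}}+\frac{\nu D_0^2}{T^2}\Big).$$
We use the smaller of two valid noise levels.

*First level.* Except with probability $\delta/2$, a given user participates $O(lT+L_\delta)$ times. By Gaussian composition, $\varsigma=\tilde O(\mathcal C\sqrt{lT}/(\epsilon R))$ suffices.

*Second level.* Fix the history and put $\delta_0=\delta/(6T)$. On two neighbors, the laws of $Y^t$ are $P=lP_1+(1-l)P_0$ and $P'=lP_1'+(1-l)P_0$, where the index $1$ means that the affected user is sampled.

Let $\varsigma$ exceed a large multiple of $G\sqrt{\log(1/\delta_0)}$. Exchanging one cohort member shows that $P_1\le eP_0+\delta_0$ on every event. Also $P_1'\le e^{\epsilon_0}P_1+\delta_0$, with $\epsilon_0=\tilde O(\mathcal C/(R\varsigma))$ and $\epsilon_0\le1$. Therefore
$$P'=P+l(P_1'-P_1)\le(1+5l\epsilon_0)P+3\delta_0.$$
Strong composition (Dwork et al., 2010) states that $T$ adaptive $(\epsilon_1,\delta_1)$-DP rounds are $\big(\epsilon_1\sqrt{2TL_\delta}+T\epsilon_1(e^{\epsilon_1}-1),\ T\delta_1+\delta/2\big)$-DP. So $\varsigma=\tilde O(G+\mathcal Cl\sqrt T/(\epsilon R))$ suffices. ∎

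## C PROOF OF THE LOWER BOUND

Let $\mathcal W$ be the centered ball of diameter $D_0$. Let $f(x,z)=-\mathcal C\langle z,x\rangle/\sqrt d$ for $z\in\{0\}\cup\{\pm1\}^d$. Each user will hold at most $Q=\lfloor GR/\mathcal C\rfloor$ nonzero records, so that $\|\nabla F_i\|\le G$. Fix a private stateless protocol.

### C.1 Information at a Given Resolution

Choose $N$ record slots and set all other records to zero. Let $X\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,\Gamma)$ columns. Slot $k$ holds the sign vector of row $k$.

For $0\preceq\Sigma\preceq\Gamma$, write $X=\omega+\xi$. Here $\omega$ and $\xi$ are independent, and have independent centered Gaussian columns with covariances $\Gamma-\Sigma$ and $\Sigma$. Define
$$h_t(\Sigma)=I(X;Y^t\mid\omega,Y^{<t}),\qquad H(\Sigma)=\sum_th_t(\Sigma)=I(X;Y\mid\omega).$$
The law of $(X,Y)$ does not depend on $\Sigma$. Only the side information $\omega$ does. In particular $H(\Gamma)=I(X;Y)\le Nd$.

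**Lemma C.1.** Whenever all arguments lie between $0$ and $\Gamma$:

- (a) $\Sigma\preceq\Sigma'$ implies $h_t(\Sigma)\le h_t(\Sigma')$ for every $t$;
- (b) $H(\Sigma_1+\Sigma_2)\le H(\Sigma_1)+H(\Sigma_2)$;
- (c) $H(e_ke_k^\top)\le3\epsilon^2$ for every slot $k$.

*Proof.* (a) Write $X=\omega'+\xi'+\xi$, where $\xi'$ has covariance $\Sigma'-\Sigma$. Given $\omega=\omega'+\xi'$, the pair $(\omega',\xi')$ is independent of $(X,Y)$. Since $Y$ depends on these variables only through $X$,
$$h_t(\Sigma)=I(X;Y^t\mid\omega',\xi',Y^{<t})\le I(X,\xi';Y^t\mid\omega',Y^{<t})=h_t(\Sigma').$$

(b) Write $X=\omega+\xi_1+\xi_2$. The chain rule and independence give
$$I(\xi_1,\xi_2;Y\mid\omega)\le I(\xi_1;Y\mid\omega,\xi_2)+I(\xi_2;Y\mid\omega,\xi_1).$$

(c) Given $\omega$, only the record $z$ in slot $k$ is unknown. Call its law $\pi$. Let $\bar P$ be the law of $Y$, and let $\rho_z\le1/\pi(z)$ be the density of $Y$ given $z$ with respect to $\bar P$. Privacy gives
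$$\mathbb E_{\bar P}(\rho_z-e^\epsilon)_+\le\delta,\qquad \mathbb E_{\bar P}(1-e^\epsilon\rho_z)_+\le\delta.$$
The convex function $g(u)=u\log u-u+1$ is at most $\epsilon^2$ on $[e^{-\epsilon},e^\epsilon]$. Moreover $g(0)=1$ and $g'=\log$. Hence
$$g(\rho_z)\le\epsilon^2+(1-e^\epsilon\rho_z)_++(\rho_z-e^\epsilon)_+\log\frac1{\pi(z)}.$$
The mutual information equals $\mathbb E_\pi\mathbb E_{\bar P}\,g(\rho_z)$, which is at most $\epsilon^2+\delta(1+d\log2)\le3\epsilon^2$. ∎

Suppose $\Gamma\succeq I+vv^\top$, where $v$ is the indicator vector of $q$ slots. Since $vv^\top/q\preceq\mathrm{diag}(v)$, the lemma gives
$$H(vv^\top)\le q\,H(vv^\top/q)\le3\epsilon^2q^2.\tag{2}$$

**Lemma C.2 (From information to risk).** Suppose that $\Gamma\succeq\mathbf{11}^\top$ has all diagonal entries equal to $\beta$, and that $H(\Gamma)\le d/(20\beta)$. Then the excess risk, averaged over $X$, is at least $D_0\mathcal CN/(7MR\sqrt\beta)$.

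*Proof.* Let $Z$ be the sum of the records and $u=2\hat x/D_0$. The excess risk equals
$$\frac{D_0\mathcal C}{2MR\sqrt d}\big(\|Z\|-\langle u,Z\rangle\big).$$
The rows of $X$ share a component $\theta\sim\mathcal N(0,I_d)$. The arcsine formula for the signs of correlated Gaussians gives
$$\mathbb E\|Z\|\ge\frac{\mathbb E\langle\operatorname{sign}\theta,Z\rangle}{\sqrt d}=\frac2\pi N\sqrt d\,\arcsin\frac1{\sqrt\beta}\ge\frac2\pi N\sqrt{d/\beta}.$$
The coordinates of $Z$ are independent, centered and bounded by $N$. By Pinsker's inequality,
$$\mathbb E\big\|\mathbb E[Z\mid Y]\big\|^2\le2N^2\sum_jI(Z_j;Y)\le2N^2H(\Gamma).$$
So $\mathbb E\langle u,Z\rangle\le N\sqrt{d/(10\beta)}$, and the claim follows. ∎

### C.2 The Hard Distribution

Let $r=O(L)$ be the least integer with $r!\ge TMRd$. Set
$$\kappa=\Big\lceil\sqrt{\log_2(1/l)\log_2(45r^2)}\Big\rceil,\qquad B=2^\kappa,\qquad b_0=\frac{\log_2(1/l)}\kappa.$$
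Then $(45r^2)^{b_0}\le B$.

Take $J$ disjoint blocks of $n=B^b\le1/l$ users, and $q\le Q$ slots for each of these users. Thus $N=Jnq$ and $b\le b_0$. The integers $J,b,q$ are chosen in Section C.5.

Place the users of each block $A$ at the leaves of a complete $B$-ary tree. For a node $g$, let $\mathbf 1_g$ indicate the slots of the users below it. Define
$$\Gamma_A=\sum_{g\text{ node of }A}\mathbf 1_g\mathbf 1_g^\top,\qquad\Gamma=I+\sum_A\Gamma_A+\mathbf{11}^\top.$$
The diagonal entries of $\Gamma$ equal $b+3$.

### C.3 Revealing the Cohorts Within a Block

Fix a block $A$. Let $S_t=C^t\cap A$ and $S=(S_t)_t$. Write $h_t^s$ and $H^s$ for the quantities of Section C.1 conditioned on $S=s$. Since $S$ is independent of the data, they satisfy Lemma C.1(a) and (b), and $H\le\mathbb EH^S$.

Given $S=s$, the data and $Y^{<t}$, the law of $Y^t$ does not involve the data of users in $A\setminus s_t$. This is where we use that the protocol is stateless. Consequently,
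$$h_t^s(\Sigma)=0\quad\text{if $\Sigma$ is supported on the slots of users in }A\setminus s_t.\tag{3}$$

**Lemma C.3.** For each user $i\in A$, we have $\mathbb EH^S(\mathbf 1_i\mathbf 1_i^\top)\le3\epsilon^2q^2+2lT\log(e/l)$.

*Proof.* The left side equals $I(X;Y,S\mid\omega)$, where $\omega$ determines all data except that of user $i$. Let $S_t'=S_t$ if $i\in S_t$, and $S_t'=\emptyset$ otherwise.

The likelihood of $(Y,S)$ is a product over rounds. Given $\omega$, the factors with $i\notin S_t$ do not depend on $X$. So $(Y,S')$ is a sufficient statistic, and
$$I(X;Y,S\mid\omega)=I(X;Y,S'\mid\omega)\le H(\mathbf 1_i\mathbf 1_i^\top)+\mathrm{Ent}(S').$$
The first term is bounded by (2).

Let $\mathsf h$ be the binary entropy. Given $i\in S_t$, each other user is sampled with probability at most $l\le1/2$. Since $nl\le1$,
$$\mathrm{Ent}(S_t')\le\mathsf h(l)+l\,n\,\mathsf h(l)\le2l\log(e/l).\qquad∎$$

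### C.4 The Merging Lemma

**Lemma C.4.** Suppose $|s_t|\le r$ for all $t$, and let $\gamma=1/(\kappa B)$. If a node $g$ has children $g_1,\dots,g_B$, then
$$H^s(\gamma\mathbf 1_g\mathbf 1_g^\top)\le45r^2\sum_{a=1}^BH^s(\gamma\mathbf 1_{g_a}\mathbf 1_{g_a}^\top).$$

*Proof.* We drop the superscript $s$, and identify a group of users with the indicator vector of its slots. We merge the children in pairs over $\kappa$ stages. After stage $j$ there is a family $\mathcal U_j$ of $k=B/2^j$ disjoint groups. Put
$$\gamma_j=\gamma(1+1/\kappa)^{-j},\qquad\Psi_j=\sum_{u\in\mathcal U_j}H(\gamma_juu^\top).$$
By Cauchy–Schwarz and the choice of $\gamma$, every matrix below is at most $\sum_a\mathbf 1_{g_a}\mathbf 1_{g_a}^\top\preceq\Gamma$. So Lemma C.1 applies throughout.

Take distinct $u,v\in\mathcal U_j$ and let $\Sigma_{uv}=\gamma_{j+1}(u+v)(u+v)^\top$. Say that round $t$ *meets* a group if $s_t$ contains one of its users.

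*Rounds that miss one of the two groups.* Let $\Sigma_1=\gamma_juu^\top$ and $\Sigma_2=\kappa\gamma_jvv^\top$. Young's inequality gives $\Sigma_{uv}\preceq\Sigma_1+\Sigma_2$. If round $t$ misses $v$, then $h_t(\Sigma_2)=0$ by (3). In every round, $h_t(\Sigma_1+\Sigma_2)\ge h_t(\Sigma_2)$ by (a). Using (b) in the last step,
$$\sum_{t\text{ misses }v}h_t(\Sigma_{uv})\le\sum_t\big[h_t(\Sigma_1+\Sigma_2)-h_t(\Sigma_2)\big]\le H(\gamma_juu^\top).$$
By symmetry, the rounds that miss $u$ contribute at most $H(\gamma_jvv^\top)$.

*Rounds that meet both groups.* Let $\bar\Sigma=2\gamma_j\sum_{w\in\mathcal U_j}ww^\top$, which does not depend on the pair. Since $\Sigma_{uv}\preceq\bar\Sigma$, we have $h_t(\Sigma_{uv})\le h_t(\bar\Sigma)$. Also $H(\bar\Sigma)\le2\Psi_j$ by (b).

Pair the groups by a uniformly random perfect matching. A round meets at most $r$ groups. On average it therefore meets both groups of at most $\binom r2/(k-1)$ pairs. Hence some matching gives
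$$\Psi_{j+1}\le\Psi_j+\frac{\binom r2}{k-1}H(\bar\Sigma)\le\Big(1+\frac{2r^2}k\Big)\Psi_j.$$
Every matching also gives $\Psi_{j+1}\le2\Psi_j$, because $\Sigma_{uv}\preceq2\gamma_j(uu^\top+vv^\top)$.

*Conclusion.* The stages with $k>2r^2$ lose at most a factor $e^2$ in total. The other stages lose at most a factor $2r^2$. Finally $\gamma_\kappa\ge\gamma/3$, so
$$H(\gamma\mathbf 1_g\mathbf 1_g^\top)\le3\Psi_\kappa\le6e^2r^2\,\Psi_0\le45r^2\,\Psi_0.\qquad∎$$

### C.5 Proof of Theorem 4.3

Put $E=lT\ge1$.

**Step 1: total information.** Suppose that all $|s_t|\le r$. Apply Lemma C.1(b), and then Lemma C.4 down the tree:
$$H^s(\Gamma_A)\le\kappa B\sum_gH^s(\gamma\mathbf 1_g\mathbf 1_g^\top)\le2\kappa B^2\sum_{i\in A}H^s(\mathbf 1_i\mathbf 1_i^\top).$$
We used $\sum_{a\le b}(45r^2)^a\le2B$.

The other values of $S$ have total probability at most $T\binom nrl^r\le T/r!$. Since $H^s\le MRd$, they contribute at most $1$ to $\mathbb EH^S(\Gamma_A)$. Lemma C.3 now gives
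$$H(\Gamma_A)\le1+6\kappa B^2\log(e/l)\,n(\epsilon^2q^2+E).$$

Since $\mathbf{11}^\top/J\preceq\sum_A\Gamma_A$, Lemma C.1 yields
$$H(\Gamma)\le3\epsilon^2N+(1+J)\sum_AH(\Gamma_A)\le17\kappa B^2\log(e/l)\,J^2n(\epsilon^2q^2+E).$$
Put $\Xi_1=340(b_0+3)\kappa B^2\log(e/l)$ and $d'=d/\Xi_1$. Lemma C.2 applies as soon as
$$J^2n(\epsilon^2q^2+E)\le d'.\tag{4}$$

**Step 2: setting parameters.** Suppose $d'\ge2E$. Let $n$ be the largest power of $B$ not exceeding $\min\{1/l,\ d'/(2E)\}$. Since $d\ge T$, we have $n\ge1/(2B\Xi_1l)$. Set
$$q=\min\Big\{Q,\Big\lfloor\frac1\epsilon\sqrt{\frac{d'}{2n}}\Big\rfloor\Big\},\qquad J=\min\Big\{\Big\lfloor\frac Mn\Big\rfloor,\Big\lfloor\sqrt{\frac{d'}{n(\epsilon^2q^2+E)}}\Big\rfloor\Big\}.$$
Both are at least $1$, and (4) holds. Treating the cases $q=Q$ and $q<Q$ separately gives
$$N\ge\frac13\min\Big\{MQ,\ Q\sqrt{\frac{d'n}{\epsilon^2Q^2+E}}\Big\}.$$
Recall that $Q\ge GR/(2\mathcal C)$. By Lemma C.2, the worst-case risk is at least an absolute constant times
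$$\frac{D_0}{\Xi_1\sqrt{B(b_0+3)}}\min\Big\{G,\ \frac{\mathcal C\sqrt d}{\epsilon MR\sqrt l},\ \frac{G\sqrt d}{m\sqrt T}\Big\}.\tag{5}$$

**Step 3: the central term.** Take instead $\Gamma=I+\mathbf{11}^\top$ on $N=\min\{MQ,\lfloor\sqrt{d/240}/\epsilon\rfloor\}$ slots, with at most $Q$ per user. By Lemma C.1 and (2), $H(\Gamma)\le6\epsilon^2N^2\le d/40$. By Lemma C.2, the worst-case risk is at least an absolute constant times
$$D_0\min\Big\{G,\ \frac{\mathcal C\sqrt d}{\epsilon MR}\Big\}.\tag{6}$$

If $d'<2E$, then $1/l<2\Xi_1$, so (6) implies (5) up to a constant. Both bounds therefore hold in all cases. The larger of them is at least $\mathcal R/\Xi$, because $B=\exp\big(O(\sqrt{\log(1/l)\log L})\big)$ and $\Xi_1\le B^2L^{O(1)}$. ∎
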